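# On maximizing k-submodular functions when more elements must never hurt

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a $k$-submodular maximization problem cannot decrease when elements are added to the ground set, but the value found by the greedy algorithm can. We call an algorithm *resource monotone* if its expected value never decreases in this way. We study such algorithms when they have a value oracle on their own ground set only. For every $\varepsilon>0$, no resource monotone algorithm with polynomially many queries in $n$ and $k$ achieves the ratio $n^{-1+\varepsilon}$ on $n$ elements. This holds for monotone functions and no constraint, with $k$ a large polynomial in $n$. Choosing the best single element is resource monotone and achieves $1/n$. For a suitable quasi-polynomial $k$ and $nk<Q\le 2^n$, the best ratio with $Q$ queries is $(\ln Q)/n$ up to factors polylogarithmic in $n$, and enumeration attains it. Under a cardinality bound $r$, polynomially many queries cannot give the ratio $r^{-1+\varepsilon}$ for any fixed $k\ge1$. In terms of $k$ alone, the ratio is $O(k^{-\gamma})$ for an absolute constant $\gamma>0$, even for submodular welfare with $k$ agents.

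**Keywords** $k$-Submodularity · Resource monotonicity · Knapsack constraint · Matroid constraint · Query complexity

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

Let $G$ be a finite set and let $k\ge1$. A *labelling* $\mathbf x=(X_1,\dots,X_k)$ is a tuple of pairwise disjoint subsets of $G$, and $(k+1)^G$ denotes the set of labellings. The support of $\mathbf x$ is $U(\mathbf x)=\bigcup_iX_i$. The meet $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree. The join $\mathbf x\sqcup\mathbf y$ keeps the labels of both, except on elements that receive two different labels. A function $f:(k+1)^G\to R_+$ is *$k$-submodular* if

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)$$

for all $\mathbf x$ and $\mathbf y$.

Yu et al. (2023) maximize such a function under a knapsack and $m$ matroid constraints by a nested algorithm, KM-KM. Its outer loop changes the support by swaps. After each swap, an inner greedy routine labels the support again, apart from a few enumerated elements. The outer loop therefore compares supports through the values that the inner routine gives them.

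The optimal labelling value is a monotone function of the support. The greedy value is not: Sect. 3.1 shows that one additional element can nearly halve it. This suggests the following question.

*Can the inner routine be replaced by an efficient approximation algorithm for which additional elements never lower the value?*

We show that, as far as the dependence on the number of elements is concerned, such an algorithm can do little more than enumerate small solutions.

### 1.1 Related work

For unconstrained monotone $k$-submodular maximization, the greedy algorithm has ratio $1/2$ (Ward and Živný 2016). Iwata et al. (2016) improved this to $k/(2k-1)$ and obtained $1/2$ for non-monotone functions. Sakaue (2017) obtained $1/2$ for monotone functions under a matroid constraint. The algorithm of Yu et al. (2023), which builds on Sarpatwar et al. (2019), has a stated ratio of $\frac1{m+2}(1-e^{-(m+2)})$ in the monotone case. Recent results include $1/2-\varepsilon$ under multiple knapsacks (Chen et al. 2026) and $0.48$ for non-monotone functions under a matroid (Wang et al. 2026). These guarantees concern one instance at a time.

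That a heuristic may do worse with more resources goes back to the scheduling anomalies of Graham (1969). In fair division, resource monotonicity requires that no agent lose when more goods become available (Moulin and Thomson 1988). We ask this only of the total value, and only in expectation. Gergatsouli et al. (2020) restore monotonicity of a black-box algorithm with a number of calls exponential in the number of parameters, and show that this dependence is necessary. Their lower bound concerns black-box transformations and does not rule out an algorithm designed for a given problem. Sensitivity (McMeel and Yoshida 2020) and consistency (Dütting et al. 2026) restrict how much the *solution* changes with the ground set. We place no restriction on that.

The closest work in technique is that of Dughmi and Vondrák (2011). They iterate a symmetry gap argument over nested hidden sets, and obtain inverse polynomial bounds, with a small exponent, on the ratio of truthful-in-expectation mechanisms. We take from them the idea of accumulating a small hidden gain over many levels. Their argument uses incentive constraints, or a fixed range of outcomes, to compare different valuations on the same items. Resource monotonicity offers no such comparison. We can only delete elements, and the function on the remaining elements must stay exactly as it was.

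Making a function symmetric near balanced sets is the method of Feige et al. (2011), Mirrokni et al. (2008) and Vondrák (2013). Hiding structure from small queries by truncation appears in Svitkina and Fleischer (2011). We are not aware of an earlier approximation lower bound for submodular or $k$-submodular maximization that assumes only resource monotonicity.

### 1.2 Our contributions

The lower bounds below hold in the value oracle model of Sect. 2.2. They allow randomization and unlimited computation, and they use only monotone functions.

- Without constraints, polynomially many queries in $n$ and $k$ cannot give a resource monotone algorithm the ratio $n^{-1+\varepsilon}$. The hard instances have $k=n^{O(\varepsilon^{-4})}$ labels. For a suitable $k=\exp(\Theta(\ln^5n))$ and $nk<Q\le2^n$, we determine the best ratio with $Q$ queries up to factors polylogarithmic in $n$ (Theorem 1 and Corollary 1).
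- With a cardinality bound $r$, which is both a knapsack and a matroid constraint, polynomially many queries cannot give the ratio $r^{-1+\varepsilon}$ for any fixed $k\ge1$ (Corollary 2). Enumeration achieves $1/r$ under any knapsack and matroid constraints whose feasible sets have at most $r$ elements.
- For fixed $k$ and polynomially many queries, the ratio is at most $17k^{-\gamma}$ for an absolute constant $\gamma>0$, even for submodular welfare (Theorem 2). The ratio $1/k$ is achievable for monotone functions without constraints. We do not determine the exact exponent.

Our main tool is a function in which a random set of good labels is invisible, but becomes visible when a much smaller fraction of the elements is deleted. What remains after the deletion has the same form as the function that the algorithm saw before, so the step can be repeated.

### 1.3 Organization

Section 2 fixes the model. Section 3 presents the greedy example, two resource monotone algorithms and the hard instances. Sections 4 and 5 prove the bounds in terms of the number of elements and the number of labels, respectively. Section 6 concludes. The lemmas that need proof are proved in the Appendix.

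## 2 Preliminaries

### 2.1 k-Submodular functions

We identify a labelling $\mathbf x$ with its set of *pairs* $\{(v,i):v\in X_i\}\subseteq G\times[k]$, and write $\mathbf 0$ for the empty labelling. The function $f$ is *monotone* if adding a pair never lowers its value. It is *orthant submodular* if the marginal gain of a pair never grows when other pairs are added. We use the following part of the characterization of Ward and Živný (2016).

**Lemma 1** *Every $k$-submodular function is orthant submodular. Every monotone and orthant submodular function is $k$-submodular.*

In particular, a monotone submodular set function on $G\times[k]$ restricts to a monotone $k$-submodular function. For a set function $g$, put

$$\hat g(X)=\min_{Y\subseteq X}\{g(Y)+|X\setminus Y|\}.$$

This is the classical convolution with the cardinality function (Lovász 1983).

**Lemma 2** *If $g$ is monotone and submodular with $g(\emptyset)=0$, then so is $\hat g$. Moreover $\hat g(X)\le\min\{g(X),|X|\}$.*

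We also need the standard Chernoff bounds.

**Lemma 3** *If $Z$ is a sum of independent random variables with values in $[0,1]$, then $\Pr[Z\ge2\mathbb EZ]\le e^{-\mathbb EZ/3}$ and $\Pr[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/8}$.*

### 2.2 Constraints and resource monotonicity

Fix $n$, $k$, weights $w_v\ge0$, a budget $B$ and matroids $([n],\mathcal L_j)$ for $j\in[m]$. An *instance* $(G,f)$ consists of a set $G\subseteq[n]$ and a $k$-submodular function $f$ on $(k+1)^G$. The problem is

$$\mathrm{OPT}(G,f)=\max\Big\{f(\mathbf x):\ \sum_{v\in U(\mathbf x)}w_v\le B,\ \ U(\mathbf x)\in\bigcap_{j=1}^m\mathcal L_j\Big\}.\tag{1}$$

Our lower bounds use the special case $|U(\mathbf x)|\le r$. For $r=n$ there is no constraint, which is the task of the inner routine of KM-KM.

An algorithm knows the fixed data and $G$. It evaluates $f$ at no more than $Q\ge1$ labellings of $G$, feasible or not, and returns a feasible labelling. Let $\mathrm{val}(G,f)$ be the expected value of its output. The algorithm has *ratio* $\rho\in[0,1]$ if $\mathrm{val}(G,f)\ge\rho\,\mathrm{OPT}(G,f)$ on every instance. For $H\subseteq G$, let $f|_H$ be the restriction of $f$ to $(k+1)^H$.

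**Definition 1** For $\zeta\ge0$, an algorithm is *$\zeta$-resource monotone* if

$$\mathrm{val}(H,f|_H)\le(1+\zeta)\,\mathrm{val}(G,f)$$

for every instance $(G,f)$ and every $H\subseteq G$. For $\zeta=0$ it is *resource monotone*.

In the lower bounds, the ratio and Definition 1 are needed only for monotone functions with $f(\mathbf 0)=0$.

## 3 Algorithms and hard instances

### 3.1 Greedy algorithm

The greedy algorithm scans the elements in a given order and gives each a label of largest marginal gain. Take $k=2$, the order $v_1,v_2,v_3$, and three disjoint regions $R_1,R_2,R_3$ of areas $2,9,10$. The pairs cover the following regions, and $f$ is the total area covered.

| | label 1 | label 2 |
|---|---|---|
| $v_1$ | $R_1$ | nothing |
| $v_2$ | $R_1\cup R_2$ | $R_3$ |
| $v_3$ | $R_3$ | nothing |

On $\{v_2,v_3\}$, both elements take label 1 and the value is $21$. On $\{v_1,v_2,v_3\}$, the element $v_1$ covers $R_1$, so $v_2$ prefers label 2 and $v_3$ gains nothing. The value is $12$. Replacing the areas by $2,t-1,t$ makes the quotient of the two values tend to $2$ as $t\to\infty$.

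### 3.2 Two resource monotone algorithms

**Algorithm 1** (Enumeration) Given an integer $\lambda\ge1$, return the best feasible labelling with at most $\lambda$ labelled elements.

**Algorithm 2** (Common label) Return the best of the $k$ labellings that give one and the same label to all elements of $G$.

**Lemma 4** *(i) Suppose that every feasible support in (1) has at most $r$ elements, and let $\lambda\le r$. Algorithm 1 is resource monotone, makes at most $(nk+1)^\lambda$ queries and has ratio $\lambda/r$.*

*(ii) For monotone functions without constraints, Algorithm 2 is resource monotone and has ratio $1/k$.*

### 3.3 A construction method for analysis

Fix $\alpha\in(0,1/2]$ and an integer $L\ge1$. Set

$$\tau=\frac{\alpha^2}{1200},\qquad \mu=1-3\tau^2,\qquad d_0=100\tau^2,\qquad \delta=500\tau^2,$$

$$s=\ln\big(4n^2L(Q+1)\big),\qquad M=\frac{s}{\alpha\tau^2},\qquad z=e^{\alpha\tau L/2}.$$

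Give each pair $p$ a *strength* $c_p>0$, write $c(Y)=\sum_{p\in Y}c_p$, and let

$$g_c(Y)=c(Y)^\alpha.$$

This is a monotone submodular function. We now hide in it a set $A\subseteq G\times[k]$ of *marked* pairs and a set $D\subseteq G$ of elements. For $Y\neq\emptyset$, let

$$a(Y)=\frac{c(Y\cap A)}{c(Y)},\qquad d(Y)=\frac{c(Y\cap(D\times[k]))}{c(Y)}.$$

Define two continuously differentiable functions on $[0,1]$ by

$$\beta(a)=\begin{cases}3\tau^2-\tau a,&0\le a\le\tau,\\(5\tau-a)^2/8,&\tau\le a\le5\tau,\\0,&a\ge5\tau,\end{cases}\qquad\quad\omega(d)=1-\big(\max\{0,1-d/d_0\}\big)^2.$$

Put $h(\emptyset)=0$ and

$$h(Y)=\Big[c(Y)\big(\mu+\tau a(Y)+\beta(a(Y))\,\omega(d(Y))\big)\Big]^\alpha.\tag{2}$$

The term $\beta\omega$ cancels the advantage of marked pairs in a typical set, and it vanishes when $D$ is deleted.

**Lemma 5** *For all $c$, $A$ and $D$, the function $h$ is monotone and submodular. For every nonempty $Y$:*

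*(i) $h(Y)\ge\mu^\alpha g_c(Y)$;*

*(ii) if $d(Y)=0$, then $h(Y)=(\mu c(Y)+\tau c(Y\cap A))^\alpha$;*

*(iii) if $d(Y)\ge d_0$, then $h(Y)\ge g_c(Y)$, with equality if also $a(Y)\le\tau$.*

Small sets would reveal $A$ and $D$ through $h$. The convolution prevents this, however uneven the strengths are.

**Lemma 6** *Suppose that $c_p^\alpha\ge M$ for all $p$. Put each pair in $A$ with probability $\tau/2$ and each element in $D$ with probability $\delta$, all independently. Then every fixed labelling $X$, viewed as a set of pairs, satisfies*

$$\Pr[\hat h(X)\ne\hat g_c(X)]\le4|X|e^{-s}.$$

We repeat this step $L$ times.

**Construction 1**

1. Let $G_0=[n]$ and $c^0_p=M^{1/\alpha}\mu^{-L}$ for every pair $p$.
2. For $j=0,\dots,L-1$:
   - draw $A_j\subseteq G_j\times[k]$ and $D_j\subseteq G_j$ as in Lemma 6, with fresh randomness;
   - let $h_j$ be the function (2) for $c^j,A_j,D_j$;
   - set $G_{j+1}=G_j\setminus D_j$;
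   - set $c^{j+1}_p=(\mu+\tau)c^j_p$ if $p\in A_j$, and $c^{j+1}_p=\mu c^j_p$ otherwise.

We define objectives $f_j$ and $f'_j$ on $(k+1)^{G_j}$ in one of two forms. The *joint form* is

$$f_j(\mathbf x)=\hat g_{c^j}(\mathbf x),\qquad f'_j(\mathbf x)=\hat h_j(\mathbf x).$$

The *separable form* is

$$f_j(\mathbf x)=\sum_{i=1}^k\hat g_{c^j}(X_i\times\{i\}),\qquad f'_j(\mathbf x)=\sum_{i=1}^k\hat h_j(X_i\times\{i\}).$$

By Lemmas 1, 2 and 5, these functions are monotone and $k$-submodular, vanish at $\mathbf 0$, and are at most $n$. All strengths satisfy $(c_p^j)^\alpha\ge M$. Lemma 5(ii) gives, in both forms,

$$f'_j|_{G_{j+1}}=f_{j+1}.\tag{3}$$

Thus an algorithm cannot tell $f_j$ from $f_j'$, while $f_{j+1}$ is a restriction of $f_j'$. Along the construction the optimum grows, but the value of a resource monotone algorithm cannot follow it.

## 4 Analysis in terms of the number of elements

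We first state the two lemmas behind the main theorem.

**Lemma 7** *In either form of Construction 1, every $\tau^2$-resource monotone algorithm with at most $Q$ queries satisfies*

$$\mathbb E\,\mathrm{val}(G_L,f_L)\le(1+\tau^2)^L\big(\mathrm{OPT}(G_0,f_0)+1\big).$$

**Lemma 8** *Consider the constraint $|U(\mathbf x)|\le r$, where $1\le r\le n$, and suppose that $kn/r\ge(2/\tau)^L$. The ratio $\rho$ of every $\tau^2$-resource monotone algorithm with at most $Q$ queries satisfies*

$$\rho\le16z^\alpha\max\{Mr^{\alpha-1},\,z^{-1}\}.\tag{4}$$

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $k\ge1$ and $2\le r\le n$, and suppose that*

$$kn/r\ge r^{C\varepsilon^{-4}}.$$

*Consider monotone $k$-submodular maximization on subsets of $[n]$ subject to $|U(\mathbf x)|\le r$. Every $(\varepsilon^4/C)$-resource monotone algorithm with at most $Q$ queries has ratio at most*

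$$\frac{C\varepsilon^{-5}\ln(nQ/\varepsilon)}{r^{1-\varepsilon}}.$$

*Proof* Take $\alpha=\varepsilon/2$, so that $\tau=\varepsilon^2/4800$, and take $L=\lceil2\ln r/(\alpha\tau)\rceil$. Then $L\le3\ln r/(\alpha\tau)$ and

$$L\ln(2/\tau)=O\big(\varepsilon^{-3}\ln(2/\varepsilon)\ln r\big)=O(\varepsilon^{-4}\ln r).$$

For a large enough $C$, we therefore have $kn/r\ge(2/\tau)^L$ and $\varepsilon^4/C\le\tau^2$. So Lemma 8 applies.

Our choice of $L$ gives $r\le z\le2r$. As $M\ge1$, the maximum in (4) equals $Mr^{\alpha-1}$, and hence

$$\rho\le32Mr^{2\alpha-1}=32Mr^{\varepsilon-1}.$$

Finally, $s=O(\ln(nQ/\varepsilon))$ and $M=O(\varepsilon^{-5}s)$. □

Setting $r=n$ answers the question of Sect. 1.

**Corollary 1** *Consider monotone $k$-submodular maximization without constraints.*

*(i) For every $\varepsilon>0$, no resource monotone algorithm with polynomially many queries in $n$ and $k$ has ratio $n^{-1+\varepsilon}$ for all $n$ and $k$.*

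*(ii) Let $n\ge3$, $k=\lceil\exp(C\ln^5n)\rceil$ and $nk+1\le Q\le2^n$. The best ratio of a resource monotone algorithm with $Q$ queries is*

$$\Omega\Big(\frac{\ln Q}{n\ln^5n}\Big)\qquad\text{and}\qquad O\Big(\frac{\ln^5n\,\ln Q}{n}\Big).$$

*Proof* For (i), we may assume $\varepsilon\le1$. Apply Theorem 1 with $\varepsilon/2$, $r=n$ and $k=\lceil n^{16C\varepsilon^{-4}}\rceil$. Then $\ln Q=O(\ln n)$, so the ratio is $O(n^{-1+\varepsilon/2}\ln n)$.

For the upper bound in (ii), apply Theorem 1 with $r=n$ and $\varepsilon=1/\ln n$. For the lower bound, apply Lemma 4(i) with $\lambda=\lfloor\ln Q/\ln(nk+1)\rfloor$. □

With a constraint, the same obstruction appears already for few labels.

**Corollary 2** *Fix $k\ge1$ and $\varepsilon>0$. For monotone $k$-submodular maximization subject to $|U(\mathbf x)|\le r$, no resource monotone algorithm with polynomially many queries has ratio $r^{-1+\varepsilon}$ for all $n$ and $r$.*

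*Proof* Assume $\varepsilon\le1$. Apply Theorem 1 with $\varepsilon/2$ and $n=\lceil r^{1+16C\varepsilon^{-4}}\rceil$, and let $r\to\infty$. □

By Lemma 4(i), the exponent $1$ in Corollary 2 is optimal, both for a cardinality bound and for the general problem (1).

The obstruction also applies to estimating the optimum, for example by a relaxation whose value grows with the ground set.

**Corollary 3** *Fix $\varepsilon>0$ and consider unconstrained monotone instances with $f(\mathbf 0)=0$. No deterministic procedure with polynomially many queries in $n$ and $k$ computes numbers $E(G,f)$ such that, for all $n$, $k$, $(G,f)$ and $H\subseteq G$,*

$$n^{-1+\varepsilon}\mathrm{OPT}(G,f)\le E(G,f)\le\mathrm{OPT}(G,f)\qquad\text{and}\qquad E(H,f|_H)\le E(G,f).$$

*Proof* Let $\mathbf y$ be the greedy labelling, so that $E(G,f)\le2f(\mathbf y)$. Return $\mathbf y$ with probability $E(G,f)/(2f(\mathbf y))$, and return $\mathbf 0$ otherwise or if $f(\mathbf y)=0$. This algorithm has value exactly $E(G,f)/2$. It is therefore resource monotone with ratio $n^{-1+\varepsilon}/2$, contrary to the bound in the proof of Corollary 1(i). □

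## 5 Analysis in terms of the number of labels

We now fix $k$ and let $n$ grow. We also restrict the objective to *submodular welfare*, that is, $f(\mathbf x)=\sum_i u_i(X_i)$ with monotone submodular $u_i$ and $u_i(\emptyset)=0$. A query to $u_i$ is a query to $f$ that uses only the label $i$. The separable form of Construction 1 belongs to this class, and Lemma 7 already covers it. Only Lemma 8 has to be replaced.

**Lemma 9** *Consider submodular welfare without constraints, and suppose that $n\ge k\ge(2/\tau)^L$. The ratio of every $\tau^2$-resource monotone algorithm with at most $Q$ queries satisfies (4) with $r=n/k$.*

**Theorem 2** *There are absolute constants $\gamma,\zeta>0$ with the following property. Fix $k\ge2$ and let $Q=Q(n)$ satisfy $\ln Q=o(\sqrt n)$. For all sufficiently large $n$, every $\zeta$-resource monotone algorithm for submodular welfare with $k$ agents, at most $n$ items and at most $Q$ queries has ratio at most $17k^{-\gamma}$.*

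*Proof* Take $\alpha=1/2$, so that $\tau=1/4800$. Put

$$\zeta=\tau^2,\qquad\gamma=\frac{\tau}{8\ln(2/\tau)},\qquad L=\Big\lfloor\frac{\ln k}{\ln(2/\tau)}\Big\rfloor.$$

If $L=0$, then $17k^{-\gamma}\ge1$ and there is nothing to prove. Otherwise Lemma 9 applies for large $n$. Since $M=o(\sqrt n)$ and $z$ does not depend on $n$, the maximum in (4) eventually equals $z^{-1}$. Hence

$$\rho\le16z^{-1/2}=16e^{-\tau L/8}\le16e^{\tau/8}k^{-\gamma}\le17k^{-\gamma}.\qquad\square$$

Together with Lemma 4(ii), this gives the following.

**Corollary 4** *For unconstrained monotone $k$-submodular maximization, and also for submodular welfare, the best ratio of a resource monotone algorithm with polynomially many queries is $k^{-\Theta(1)}$ as $k\to\infty$.*

Without resource monotonicity, submodular welfare has ratio $1-1/e$ for every $k$ (Vondrák 2008). An allocation rule under which no agent loses in expectation from additional items is resource monotone in our sense, so Theorem 2 applies to every such rule.

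## 6 Conclusions

The failure of the greedy labelling routine to be monotone in its support cannot be repaired at a constant cost in the ratio. With many labels, a resource monotone routine does no better than enumeration, up to polylogarithmic factors. Under a cardinality constraint, its ratio with polynomially many queries is essentially $1/r$, even with one label.

Two assumptions of the model matter. The algorithm has no memory of earlier instances, and it cannot evaluate $f$ outside its current ground set. With memory, one can keep the previous solution along a sequence of insertions. We do not know what is possible for a memoryless algorithm that may query $f$ on a larger universe. We have not optimized $C$ and $\gamma$, and the exact exponent in Corollary 4 remains open.

## Appendix

**Proof of Lemma 2:**

The upper bounds follow by taking $Y=X$ and $Y=\emptyset$. Let $Y$ and $Y'$ attain the minima for $X$ and $X'$. If $X\subseteq X'$, then

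$$\hat g(X)\le g(Y'\cap X)+|X\setminus Y'|\le\hat g(X'),$$

so $\hat g$ is monotone. For arbitrary $X$ and $X'$, use $Y\cup Y'$ in the minimum for $X\cup X'$, and $Y\cap Y'$ in the minimum for $X\cap X'$. The cardinality terms add up to $|X|-|Y|+|X'|-|Y'|$. Submodularity of $g$ then gives $\hat g(X\cup X')+\hat g(X\cap X')\le\hat g(X)+\hat g(X')$.

**Proof of Lemma 4:**

(i) Adding elements only adds candidates, and there are at most $(nk+1)^\lambda$ candidates. Let $\mathbf x^*$ be optimal, with $r^*$ pairs. If $r^*\le\lambda$, it is a candidate. Otherwise, order its pairs greedily by marginal gain. These gains are nonincreasing by orthant submodularity. So the first $\lambda$ pairs form a feasible labelling of value at least

$$f(\mathbf 0)+\frac\lambda{r^*}\big(f(\mathbf x^*)-f(\mathbf 0)\big)\ge\frac\lambda rf(\mathbf x^*).$$

(ii) The value of each candidate is nondecreasing in $G$. Orthant submodularity and monotonicity give

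$$f(\mathbf x^*)-f(\mathbf 0)\le\sum_i\big(f(X_i^*\times\{i\})-f(\mathbf 0)\big)\le\sum_i\big(f(G\times\{i\})-f(\mathbf 0)\big).$$

The best candidate therefore has value at least $f(\mathbf x^*)/k$.

**Proof of Lemma 5:**

Statements (i) and (ii) hold because $\beta\omega\ge0$ and $\omega(0)=0$. If $d\ge d_0$, then $\omega(d)=1$. The convex function $\beta$ satisfies $\beta(a)\ge3\tau^2-\tau a$, with equality for $a\le\tau$. This gives (iii).

Convexity of $\beta$, concavity of $\omega$ and the explicit formulas give

$$0\le\beta\le3\tau^2,\qquad-\tau\le\beta'\le0,\qquad a|\beta'(a)|\le3\tau^2,\qquad0\le\beta''\le\tfrac14,$$

$$0\le d\,\omega'(d)\le\omega(d)\le1,\qquad\omega'\le2/d_0,\qquad\omega''\le0,\qquad d\,|\omega''(d)|\le2/d_0.$$

Let $a_p\in\{0,1\}$ indicate that $p\in A$, and let $d_p\in\{0,1\}$ indicate that $p\in D\times[k]$. For a nonzero vector $y\ge0$ indexed by pairs, put

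$$W=\sum_py_p,\qquad a=\frac1W\sum_pa_py_p,\qquad d=\frac1W\sum_pd_py_p,$$

$$N(y)=W\big(\mu+\tau a+\beta(a)\omega(d)\big).$$

Then $h(Y)=N(y)^\alpha$, where $y_p=c_p$ for $p\in Y$ and $y_p=0$ otherwise. Also $N\le(1+\tau)W$.

Subscripts on $N$ denote partial derivatives. Since $\partial a/\partial y_p=(a_p-a)/W$ and $\partial d/\partial y_p=(d_p-d)/W$,

$$N_p=\mu+a_p(\tau+\beta'\omega)-a\beta'\omega+d_p\beta\omega'+\beta(\omega-d\omega').$$

Every term after $\mu$ is nonnegative, so $N_p\ge\mu$ and $h$ is monotone. Differentiating again,

$$\begin{aligned}WN_{pq}={}&(a_p-a)(a_q-a)\beta''\omega\\&+\big[(a_p-a)(d_q-d)+(a_q-a)(d_p-d)\big]\beta'\omega'\\&+(d_p-d)(d_q-d)\beta\omega''.\end{aligned}$$

We bound the three lines separately.

- The first line is at most $1/4$.
- We have $(a_p-a)(d_q-d)\ge-\max\{a,d\}$ and $\beta'\omega'\le0$. Each of the two products in the second line is therefore at most $\max\{a|\beta'|\omega',\,|\beta'|d\omega'\}\le\max\{6\tau^2/d_0,\tau\}=0.06$.
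- We have $(d_p-d)(d_q-d)\ge-d$ and $\omega''\le0$. The third line is therefore at most $6\tau^2/d_0=0.06$.

Hence $WN_{pq}\le0.43$. As $\tau\le1/4800$ and $\alpha\le1/2$,

$$NN_{pq}\le0.43(1+\tau)<\mu^2/2\le(1-\alpha)N_pN_q.$$

It follows that

$$(N^\alpha)_{pq}=\alpha N^{\alpha-2}\big(NN_{pq}-(1-\alpha)N_pN_q\big)\le0.$$

Along a line parallel to a coordinate axis, each of $a$ and $d$ is constant or strictly monotone. If one of them is constant, the term with the corresponding second derivative has coefficient zero. So the computation is valid at all but finitely many points of the line. The first derivatives of $N^\alpha$ are continuous away from the origin, and are therefore nonincreasing in every coordinate. This gives diminishing marginal gains, and continuity of $N^\alpha$ extends the inequality to the origin. Thus $h$ is submodular.

**Proof of Lemma 6:**

Write $g=g_c$ and assume $X\neq\emptyset$. The pairs of $X$ belong to distinct elements, so their indicators $d_p$ are independent.

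*Step 1: $\hat h(X)\le\hat g(X)$ with probability at least $1-2e^{-s}$.*

Fix a set $Y^*$ that attains the minimum in $\hat g(X)$. It does not depend on $A$ or $D$. If $Y^*=\emptyset$, then $\hat h(X)\le|X|=\hat g(X)$.

Otherwise let $W=c(Y^*)$, so that $W^\alpha\ge M$. For $p\in Y^*$, minimality and concavity give

$$1\ge W^\alpha-(W-c_p)^\alpha\ge\alpha W^{\alpha-1}c_p.$$

Hence $\alpha Mc_p/W\le1$. The variables $\alpha M\,a(Y^*)$ and $\alpha M\,d(Y^*)$ are thus sums of independent terms in $[0,1]$, with means $s/(2\tau)$ and $500s$. By Lemma 3, with probability at least $1-2e^{-s}$ we have $a(Y^*)\le\tau$ and $d(Y^*)\ge\delta/2\ge d_0$. In that case $h(Y^*)=g(Y^*)$ by Lemma 5(iii), which proves the claim.

*Step 2: a uniform concentration event.*

For $\theta\ge0$, put

$$S(\theta)=\sum_{p\in X}\min\{1,\theta c_p\},\qquad T(\theta)=\sum_{p\in X}d_p\big(\min\{1,2\theta c_p\}-\min\{1,\theta c_p\}\big).$$

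Consider the event

$$T(\theta)\ge\frac\delta2\big(S(2\theta)-S(\theta)\big)-4s\qquad\text{for all }\theta\ge0.\tag{5}$$

For a fixed $\theta$, the right side equals $\mathbb ET(\theta)/2-4s$. The inequality is trivial if $\mathbb ET(\theta)\le8s$. Otherwise it fails with probability at most $e^{-s}$, by Lemma 3.

Both sides are continuous and piecewise linear in $\theta$, with breakpoints among the numbers $1/c_p$ and $1/(2c_p)$. The inequality holds at $\theta=0$ and for all large $\theta$. It therefore suffices to check at most $2|X|$ points, and (5) fails with probability at most $2|X|e^{-s}$.

*Step 3: (5) implies $\hat h(X)\ge\hat g(X)$.*

We show that $h(Y)+|X\setminus Y|\ge\hat g(X)$ for every $Y\subseteq X$. If $Y=\emptyset$ or $d(Y)\ge d_0$, this follows from $h(Y)\ge g(Y)$. So let $Y\ne\emptyset$ and $d(Y)<d_0$.

For $\theta>0$, define $\Phi(\theta)=\max_{t\ge0}(t^\alpha-\theta t)$. Using the set $\{p\in X:\theta c_p\le1\}$ in the definition of $\hat g$ gives

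$$\hat g(X)\le\Phi(\theta)+S(\theta)\qquad\text{for all }\theta>0.\tag{6}$$

Now put $W=c(Y)$ and fix $\theta=\alpha W^{\alpha-1}$. Then $g(Y)=\Phi(\theta)+\theta W$ and $\theta W=\alpha W^\alpha\ge s/\tau^2$. For $\theta'\ge\theta$,

$$-\Phi'(\theta')=W(\theta'/\theta)^{-1/(1-\alpha)}\ge W(\theta'/\theta)^{-2}.$$

Integrating from $\theta$ to $2\theta$ yields

$$\Phi(\theta)-\Phi(2\theta)\ge\theta W/2.\tag{7}$$

In the sum $\theta W+|X\setminus Y|$, a pair $p$ contributes $\theta c_p$ if $p\in Y$, and $1$ otherwise. This contribution is always at least $\min\{1,\theta c_p\}$. It is also at least $\min\{1,2\theta c_p\}-\theta c_p$ if $p\in Y$, and at least $\min\{1,2\theta c_p\}$ if $p\notin Y$. Use the first bound for pairs with $d_p=0$, and the other two for pairs with $d_p=1$. With (5), (6) and (7), we get

$$\begin{aligned}g(Y)+|X\setminus Y|&\ge\Phi(\theta)+S(\theta)+T(\theta)-\theta Wd(Y)\\&\ge\Big(1-\frac\delta2\Big)\big(\Phi(\theta)+S(\theta)\big)+\frac\delta2\big(\Phi(2\theta)+S(2\theta)\big)\\&\qquad+\frac\delta2\big(\Phi(\theta)-\Phi(2\theta)\big)-\theta Wd_0-4s\\&\ge\hat g(X)+\Big(\frac\delta4-d_0\Big)\theta W-4s\\&=\hat g(X)+25\tau^2\theta W-4s.\end{aligned}$$

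Since $\mu^\alpha\ge1+\alpha\ln\mu\ge1-6\alpha\tau^2$, Lemma 5(i) gives $h(Y)\ge g(Y)-6\tau^2\theta W$. Therefore

$$h(Y)+|X\setminus Y|\ge\hat g(X)+19\tau^2\theta W-4s\ge\hat g(X).$$

The total failure probability is at most $(2|X|+2)e^{-s}\le4|X|e^{-s}$.

**Proof of Lemma 7:**

Condition on the rounds before round $j$, and fix the random bits of the algorithm. Its run on $(G_j,f_j)$ involves at most $Q+1$ labellings, namely the queries and the output. None of them depends on $A_j$ or $D_j$.

By Lemma 6, the functions $f_j$ and $f'_j$ differ at any one of these labellings with probability at most $4ne^{-s}$. In the separable form, this follows by applying the lemma to each set $X_i\times\{i\}$ and using $\sum_i|X_i|\le n$.

If the two functions agree at all of these labellings, the run on $(G_j,f'_j)$ is identical and its output has the same value. All values lie in $[0,n]$, so

$$\mathbb E\,\mathrm{val}(G_j,f'_j)\le\mathbb E\,\mathrm{val}(G_j,f_j)+4n^2(Q+1)e^{-s}=\mathbb E\,\mathrm{val}(G_j,f_j)+\frac1L.$$

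By (3) and Definition 1, every outcome of the construction satisfies

$$\mathrm{val}(G_{j+1},f_{j+1})\le(1+\tau^2)\,\mathrm{val}(G_j,f'_j).$$

Combine these inequalities for $j=0,\dots,L-1$, and use $\mathrm{val}(G_0,f_0)\le\mathrm{OPT}(G_0,f_0)$.

**Proof of Lemma 8:**

Use the joint form, and put $t=r(1-\delta)^L/4$. The choice of the parameters gives

$$\big[(1+\tau^2)\,\mu^{-\alpha}(1-\delta)^{-1}\big]^L\le e^{600\tau^2L}=z^\alpha.\tag{8}$$

If $t<4$, the right side of (4) is at least $16(1-\delta)^{-L}/r>1$. So assume $t\ge4$.

All initial strengths are equal. By Lemma 2, and since $M\ge1$,

$$\mathrm{OPT}(G_0,f_0)+1\le Mr^\alpha\mu^{-\alpha L}+1\le2Mr^\alpha\mu^{-\alpha L}.\tag{9}$$

Call an element a *winner* if it lies in $G_L$ and one of its pairs is marked in all $L$ rounds. The elements are winners independently, each with probability

$$(1-\delta)^L\Big(1-\big(1-(\tau/2)^L\big)^k\Big)\ge\frac12(1-\delta)^L\min\{1,k(\tau/2)^L\}.\tag{10}$$

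As $k(\tau/2)^L\ge r/n$ and $r\le n$, the expected number of winners is at least $2t\ge8$. By Lemma 3, there are at least $t$ winners with probability at least $1/2$.

A pair that is marked in all rounds has strength $c_*=M^{1/\alpha}(1+\tau/\mu)^L$, so $c_*^\alpha\ge Mz$. By concavity, a set of $\ell$ such pairs has value

$$\min_{0\le j\le\ell}\big\{(jc_*)^\alpha+\ell-j\big\}=\min\{\ell,(\ell c_*)^\alpha\}.\tag{11}$$

Labelling $\lceil t\rceil\le r$ winners in this way is feasible. Hence

$$\mathbb E\,\mathrm{OPT}(G_L,f_L)\ge\frac12\min\{t,\,t^\alpha Mz\}.\tag{12}$$

The ratio of the algorithm gives $\rho\,\mathbb E\,\mathrm{OPT}(G_L,f_L)\le\mathbb E\,\mathrm{val}(G_L,f_L)$. With Lemma 7, (9) and (12), we obtain

$$\begin{aligned}\rho&\le4(1+\tau^2)^L\mu^{-\alpha L}\max\Big\{\frac{Mr^\alpha}t,\ \frac{(r/t)^\alpha}z\Big\}\\&\le4(1+\tau^2)^L\mu^{-\alpha L}\,\frac rt\,\max\{Mr^{\alpha-1},z^{-1}\}.\end{aligned}$$

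Since $r/t=4(1-\delta)^{-L}$, inequality (8) yields (4).

**Proof of Lemma 9:**

Use the separable form, and put $r=n/k\ge1$ and $t=r(1-\delta)^L/4$. As before, we may assume $t\ge4$. By concavity,

$$\mathrm{OPT}(G_0,f_0)\le M\mu^{-\alpha L}\max_{\mathbf x}\sum_i|X_i|^\alpha\le kMr^\alpha\mu^{-\alpha L}.$$

So (9) holds with its right side multiplied by $k$.

Give each winner a label chosen uniformly at random among those marked in all rounds. By (10), the assumption $k(\tau/2)^L\ge1$ and symmetry, the number of winners that receive a fixed label is binomial with mean at least $n(1-\delta)^L/(2k)=2t$. This number is at least $t$ with probability at least $1/2$. Applying (11) to each label and summing shows that (12) also holds with its right side multiplied by $k$.

The two factors $k$ cancel, and the last calculation in the proof of Lemma 8 gives (4).

## References

Chen S, Gao S, Jiang Z, Yang W (2026) A combinatorial (1/2−ε)-approximation for k-submodular maximization under multiple knapsacks. arXiv:2610.24505

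Dughmi S, Vondrák J (2011) Limitations of randomized mechanisms for combinatorial auctions. In: Proceedings of FOCS. arXiv:1109.1055

Dütting P, Fusco F, Lattanzi S, Norouzi-Fard A, Svensson O, Zadimoghaddam M (2026) A general framework for dynamic consistent submodular maximization. arXiv:2606.04946

Feige U, Mirrokni VS, Vondrák J (2011) Maximizing non-monotone submodular functions. SIAM J Comput 40(4):1133–1153

Gergatsouli E, Lucier B, Tzamos C (2020) Black-box methods for restoring monotonicity. In: Proceedings of ICML

Graham RL (1969) Bounds on multiprocessing timing anomalies. SIAM J Appl Math 17(2):416–429

Iwata S, Tanigawa S, Yoshida Y (2016) Improved approximation algorithms for k-submodular function maximization. In: Proceedings of SODA, pp 404–413

Lovász L (1983) Submodular functions and convexity. In: Mathematical programming: the state of the art. Springer, pp 235–257

McMeel C, Yoshida Y (2020) Sensitivity analysis of submodular function maximization. arXiv:2010.04281

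Mirrokni V, Schapira M, Vondrák J (2008) Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In: Proceedings of EC, pp 70–77

Moulin H, Thomson W (1988) Can everyone benefit from growth? Two difficulties. J Math Econ 17(4):339–345

Sakaue S (2017) On maximizing a monotone k-submodular function subject to a matroid constraint. Discrete Optim 23:105–113

Sarpatwar KK, Schieber B, Shachnai H (2019) Constrained submodular maximization via greedy local search. Oper Res Lett 47(1):1–6

Svitkina Z, Fleischer L (2011) Submodular approximation: sampling-based algorithms and lower bounds. SIAM J Comput 40(6):1715–1737

Vondrák J (2008) Optimal approximation for the submodular welfare problem in the value oracle model. In: Proceedings of STOC, pp 67–74

Vondrák J (2013) Symmetry and approximability of submodular maximization problems. SIAM J Comput 42(1):265–304

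Wang Z, Wang Y, Yang W (2026) An analytic 0.48-approximation for non-monotone k-submodular maximization under a matroid constraint. arXiv:2610.20140

Ward J, Živný S (2016) Maximizing k-submodular functions and beyond. ACM Trans Algorithms 12(4):47

Yu K, Li M, Zhou Y, Liu Q (2023) On maximizing monotone or non-monotone k-submodular functions with the intersection of knapsack and matroid constraints. J Comb Optim 45:93
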